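# A Short Proof of the Discounted Loss Bound for the Weak Aggregating Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short, self-contained proof of the main theorem of Al-baghdadi et al. (2022), with its misprints corrected. The theorem bounds the discounted loss of the Weak Aggregating Algorithm for convex losses with a bounded spread across the experts and non-increasing learning rates. The simplest earlier proof we know, due to Chernov and Zhdanov, relies on Hoeffding's lemma. We keep their invariant and replace the lemma by a scalar inequality of Delyon, which is checked by a single differentiation. When the losses are measured from the midpoint of their range, this inequality gives the constant $1/8$ directly. The argument needs no cumulant generating function, change of measure, variance bound or Taylor remainder.

**Keywords:** Prediction with Expert Advice, Weak Aggregating Algorithm, Discounted Loss, Exponential Weights

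## 1. Introduction

A learner following a pool of experts in a changing environment has good reason to forget old losses. Al-baghdadi et al. (2022) do this when they merge hedging strategies with the Weak Aggregating Algorithm with discounting (WAAd). Their main theoretical result, Theorem 4, compares the discounted loss of the learner with that of each expert.

The undiscounted algorithm was studied by Cesa-Bianchi and Lugosi (2006) and Kalnishkan and Vyugin (2008). The work closest to ours is that of Chernov and Zhdanov (2010), who obtained the discounted bound for equal initial weights while proving their Theorem 2. They show by induction that an average of exponentiated regrets never exceeds 1. Chernov (2010) gives a compact account of the undiscounted case. Discounting can also be removed by rescaling the losses (Zhang et al., 2024), but the undiscounted bound then remains to be proved.

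The proofs of Chernov and Zhdanov and of Al-baghdadi et al. take the constant $1/8$ from Hoeffding's lemma (Hoeffding, 1963), and most of their analytic work lies in that citation. The familiar elementary substitute, $e^{-x}\le 1-x+x^2/2$ for $x\ge0$, gives $1/2$ when applied in the usual way.

Here we show that an equally elementary argument gives $1/8$. It uses the inequality $e^{x-x^2/6}\le 1+x+x^2/3$ of Delyon (2009), which we reprove. Neither this inequality nor the invariant is ours. Our contribution is to apply the inequality to losses centred at the midpoint of their range, which reduces the loss update to one line. We have not seen this done elsewhere. The whole proof is in Appendix A.

## 2. Weak Aggregating Algorithm

In this section, we fix the notation and state the bound.

### 2.1. Prediction with Expert Advice Framework

A learner $\mathcal L$ and experts $\mathcal E_1,\ldots,\mathcal E_N$ choose predictions from a convex set $\Gamma$. On step $t=1,2,\ldots$ the experts announce $\gamma_t^1,\ldots,\gamma_t^N$, the learner replies with $\gamma_t$, and a function $\lambda_t:\Gamma\to\mathbb R$ is revealed. The resulting losses are $\ell_t^n=\lambda_t(\gamma_t^n)$ and $\ell_t=\lambda_t(\gamma_t)$. We bound their spread by a number $L$:

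$$\max_n\ell_t^n-\min_n\ell_t^n\le L,\qquad t=1,2,\ldots \tag{1}$$

### 2.2. Discounted Loss

For discounting factors $\alpha_1,\alpha_2,\ldots\in(0,1]$, put

$$\widetilde{\mathrm{Loss}}_T(\mathcal L)=\sum_{t=1}^T\ell_t\prod_{s=t}^{T-1}\alpha_s ,$$

and define $\widetilde{\mathrm{Loss}}_T(\mathcal E_n)$ by the same formula with $\ell_t^n$ for $\ell_t$. An empty product equals 1, and we set $\alpha_0=1$. The learner follows Algorithm 1.

---

**Algorithm 1** Weak Aggregating Algorithm with Discounting

**Parameters:** weights $q_1,\ldots,q_N\ge0$ summing to 1, factors $\alpha_t\in(0,1]$, rates $\eta_t>0$

start from $L_0^n=0$ for all $n$
**for** $t=1,2,\ldots$ **do**
  form probabilities $p_{t-1}^n$ proportional to $q_ne^{-\eta_t\alpha_{t-1}L_{t-1}^n}$
  predict $\gamma_t=\sum_np_{t-1}^n\gamma_t^n$
  set $L_t^n=\alpha_{t-1}L_{t-1}^n+\ell_t^n$ for all $n$
**end**

---

**Theorem 1** *Suppose that $\eta_1\ge\eta_2\ge\ldots>0$, every $\lambda_t$ is convex, and (1) holds. Then for every $T\ge1$ and every $n$ with $q_n>0$, WAAd satisfies*

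$$\widetilde{\mathrm{Loss}}_T(\mathcal L)\le\widetilde{\mathrm{Loss}}_T(\mathcal E_n)+\frac{\ln(1/q_n)}{\eta_T}+\frac{L^2}{8}\sum_{t=1}^T\eta_t\prod_{s=t}^{T-1}\alpha_s . \tag{2}$$

See Appendix A for the proof.

**Remark 2** *This is Theorem 4 of Al-baghdadi et al. (2022) in the form that their proof yields (see their inequality (6)). Their printed bound omits the tildes, has $\eta_T$ inside the sum, and runs the product up to $T$. Appendix B shows that each of these three misprints would make the statement false.*

The next corollary recovers their Theorem 2 and Corollary 5.

**Corollary 3** *Assume the conditions of Theorem 1. If $\alpha_t=1$ and $\eta_t=c/\sqrt t$ for all $t$, where $c>0$, then the last two terms of (2) add up to at most*

$$\frac{\sqrt T\ln(1/q_n)}{c}+\frac{cL^2\sqrt T}{4}.$$

*If instead $N\ge2$, $L>0$, $q_n=1/N$, $\alpha_t=\alpha<1$ and $\eta_t=\sqrt{8(1-\alpha)\ln N}/L$ for all $t\ge1$, they add up to at most*

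$$L\sqrt{\frac{\ln N}{2(1-\alpha)}}.$$

Both claims follow by substitution, since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $\sum_{t\le T}\alpha^{T-t}\le1/(1-\alpha)$.

## 3. Comparison with Earlier Proofs

A complete version of either earlier proof must include Hoeffding's lemma, which has two standard proofs. The first reduces to a two-point distribution, differentiates $\ln(1-p+pe^h)$ twice, bounds the result by $1/4$ uniformly in $p$ and $h$, and applies Taylor's theorem (Hoeffding, 1963). The second identifies the second derivative of the cumulant generating function with a variance under a tilted measure, bounds that variance, and integrates twice (Rigollet and Hütter, 2023, Lemma 1.8). Table 1 sets these ingredients beside ours.

Table 1: Ingredients of the complete proofs

| | Al-baghdadi et al. (2022) | Chernov and Zhdanov (2010) | This paper |
|---|---|---|---|
| Combining the steps | discounted telescoping sum of logarithms | invariant | the same invariant |
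| Discount and change of rate | Jensen's inequality for powers | Jensen's inequality for powers | convexity of $e^y$, term by term |
| Loss update | Hoeffding's lemma | Hoeffding's lemma | Lemma 4 and $1+y\le e^y$ |
| Work behind the update | two-point reduction or tilting, two derivatives, a uniform bound, Taylor's theorem | the same | one derivative, whose sign is that of $x^3$ |

The saving lies in the last two rows. If Hoeffding's lemma is granted for free, our induction is essentially that of Chernov and Zhdanov. The difference is that display (4) below does the work of that lemma on the spot, using only inequalities in one real variable.

The choice of centre is what makes this possible. The distance from a loss to the weighted mean of the losses can be close to $L$, while its distance to the midpoint is at most $L/2$. Centring at the midpoint leaves a linear term that does not average to zero, but the learner's own loss absorbs it. The constant then appears as

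$$\frac18=\frac14\left(\frac16+\frac13\right).$$

## 4. Conclusion

We have proved the discounted loss bound for WAAd from the convexity of the exponential and one scalar inequality. The assumptions are those of the original theorem: convex losses of bounded spread, non-increasing learning rates, any initial distribution and any discounting factors in $(0,1]$. Under them, the elementary style of analysis of exponential weights gives the same constant as Hoeffding's lemma.

## Appendix A. Proof

**Lemma 4 (Delyon, 2009)** *For every real $x$, we have $e^{x-x^2/6}\le1+x+x^2/3$.*

**Proof** The function $(1+x+x^2/3)\,e^{x^2/6-x}$ has derivative $(x^3/9)\,e^{x^2/6-x}$, so it is smallest at $x=0$, where it equals 1. ■

**Proof** [of Theorem 1]

Put $\eta_0=\eta_1$, $R_0^n=0$, and

$$R_t^n=\alpha_{t-1}R_{t-1}^n+\ell_t-\ell_t^n-\frac{\eta_tL^2}{8},\qquad S_t=\sum_nq_ne^{\eta_tR_t^n}.$$

Inequality (2) says that $q_ne^{\eta_TR_T^n}\le1$, so it suffices to show that $S_t\le1$ for all $t$. We have $S_0=1$. Assume that $S_{t-1}\le1$.

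Let $\rho=\alpha_{t-1}\eta_t/\eta_{t-1}\in(0,1]$. By convexity $e^{\rho y}\le1-\rho+\rho e^y$, and hence

$$V:=\sum_nq_ne^{\eta_t\alpha_{t-1}R_{t-1}^n}\le1-\rho+\rho S_{t-1}\le1. \tag{3}$$

Since $R_{t-1}^n+L_{t-1}^n$ does not depend on $n$, the $n$th term of this sum equals $Vp_{t-1}^n$.

Let $m$ be the midpoint between $\min_n\ell_t^n$ and $\max_n\ell_t^n$, and write

$$x_n=\eta_t(m-\ell_t^n),\qquad x=\eta_t(m-\ell_t),\qquad a=\eta_tL/2,$$

so that $\eta_tR_t^n=\eta_t\alpha_{t-1}R_{t-1}^n+x_n-x-a^2/2$. By (1) we have $|x_n|\le a$, so Lemma 4 gives $e^{x_n-a^2/6}\le1+x_n+a^2/3$. Convexity of $\lambda_t$ gives $\sum_np_{t-1}^nx_n\le x$. Using these two facts and then $1+y\le e^y$, we get

$$S_t=Ve^{-x-a^2/3}\sum_np_{t-1}^ne^{x_n-a^2/6}\le Ve^{-x-a^2/3}\left(1+x+\frac{a^2}{3}\right)\le V\le1. \tag{4}$$

■

## Appendix B. The Printed Statement

This appendix justifies Remark 2 and is not needed for the proof.

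Take $\Gamma=[0,1]$ and two equally weighted experts who always predict 0 and 1. Let $\lambda_t(\gamma)=\gamma$ for odd $t$ and $\lambda_t(\gamma)=1-\gamma$ for even $t$, so that $L=1$. Let $T$ be large and even. Each expert then has undiscounted loss $T/2$.

First let $\alpha_t=\eta_t=1$ for $t<T$. Before step $T$ the learner loses $1/2$ on odd steps and $e/(1+e)>1/2$ on even steps, so its regret grows linearly in $T$.

- If $\eta_T$ replaced $\eta_t$ inside the sum in (2), the choice $\eta_T=1/\sqrt T$ would bound this regret by $(\ln2+1/8)\sqrt T$.
- If the product ran up to $T$, the choice $\eta_T=1$, $\alpha_T=1/T$ would bound it by $\ln2+1/8$.

Now let $\alpha_t=1/2$ and $\eta_t=1$ for all $t\ge1$. After step $t$, the discounted loss of the expert who has just lost exceeds that of the other by $d_t$, where $d_1=1$ and $d_t=1-d_{t-1}/2\in[1/2,1]$. On every step after the first, the learner therefore loses at least $1/(1+e^{-1/4})>1/2$. Its undiscounted regret grows linearly, whereas (2) without the tildes would bound it by $\ln2+1/4$.
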